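\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Cluster-Randomized Designs for Spatial Interference:\\
A Short Proof by Bounded Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leung (2022) derived the rate of convergence of a Horvitz-Thompson estimator of the global average treatment effect when $m_n$ square clusters are randomized and interference decays with distance. We give a short proof of this theorem under the same assumptions. Switching the assignment of one cluster moves the estimator by $O(1/m_n)$, whatever the other assignments are, so the variance is $O(1/m_n)$. No covariance between units has to be bounded. The same estimate reduces Leung's central limit theorem to the classical one for independent summands and removes its condition $m_n=o(n)$. We also give short proofs of his lower bound and his theorem on variance estimation.
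\end{abstract}

\section{Introduction}\label{sintro}

Suppose an experiment is run on $n$ units in the plane, and the outcome $Y_i(\bm d)$ of unit $i$ may depend on the whole treatment vector $\bm d\in\{0,1\}^n$. The target is the \emph{global average treatment effect}
\[
  \theta_n=\frac1n\sum_{i}\big(Y_i(\bm 1_n)-Y_i(\bm 0_n)\big),
\]
the gain from treating everyone rather than no one. Leung \cite{leung} cuts the study region into $m_n$ squares of radius $r_n$, randomizes the squares, and estimates $\theta_n$ by a Horvitz-Thompson estimator $\hat\theta$. He assumes that treatments beyond distance $s$ can move an outcome by at most $\psi(s)$, where $\sum_s s\,\psi(s)<\infty$. His main theorem states that the bias is then $O(\psi(r_n/2))$ and the variance is $O(1/m_n)$. His rate-optimal designs come from balancing these two terms.

The difficulty lies in the variance, since every outcome may depend on every cluster. The proof in \cite{leung} expands the variance over pairs of units and separates near pairs from distant ones. For distant pairs it approximates the summands by conditional expectations, derives covariance bounds in two ranges of distance, and sums these over concentric layers inside each cluster. The proof of asymptotic normality repeats this computation for a remainder term and then applies a Stein bound for dependency graphs \cite{ross}.

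We instead view $\hat\theta$ as a function of $m_n$ independent coin flips and ask how much one flip can matter. There are at most $8s$ clusters at $s$ grid steps from the flipped one. Each holds an $O(1/m_n)$ share of the units, and for $s\ge2$ their outcomes move by at most $\psi(s)$. The total change is therefore $O(m_n^{-1}(1+\sum_s s\,\psi(s)))$. Squaring and adding over the $m_n$ coins gives the theorem.

We prove all four theorems in the main text of \cite{leung} and keep their numbering. The only limit theorem we import, beyond elementary facts about convergence, is Lindeberg's theorem for independent variables.

\subsection{Related Literature}

The model, design, estimators, and theorems are due to Leung \cite{leung}, as is the short bias calculation that we repeat in Section~\ref{srate}. Faridani and Niehaus \cite{fn} extend the theory to $\R^d$ and to decay $s^{-\gamma}$ with any $\gamma>0$, and they find the optimal rate over all designs and linear estimators. Leung \cite{leung2} allows more general spaces, clusters, and estimands under decay $s^{-\gamma}$ with $\gamma>d$. Both papers assume power-law decay, while we keep the general summable $\psi$ of \cite{leung}. An idea in \cite{fn} is that long-range error terms are no larger than the order of the bias. Remark~\ref{rshortcut} explains why a comparison of that kind does not suffice for the theorems considered here.

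Our probabilistic tools are standard. Inequality \eqref{ES} below is the bounded-differences form of the Efron-Stein inequality \cite{es,steele}. Measuring dependence by perturbing one independent input is the physical dependence approach of Wu \cite{wu}. The closest arguments to ours are those of El Machkouri, Voln\'y, and Wu \cite{evw} for stationary random fields: our variance bound is an analog of their Proposition~1, and the dominated convergence step in Lemma~\ref{lapprox} follows their Lemma~2. Wu, Jiang, and Xu \cite{wjx} develop this approach for nonstationary spatial processes. Approximation by independent blocks goes back to Bernstein \cite{bernstein}. In the literature on interference, Chin \cite{chin} proves central limit theorems that allow weak long-range interference, and Park and Wager \cite{pw} use a generalization of the Efron-Stein inequality to build conservative variance estimators when exposure sets are known.

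What we add is the observation that rescaled cluster totals depend on the cluster assignments through a summable bound that is free of $n$ and $m_n$. This is \eqref{local} below. Once it is available, the growth of the clusters causes no further difficulty.

\subsection{Outline}

Section~\ref{ssetup} states the assumptions. Section~\ref{srate} contains the complete proof of the main theorem. Section~\ref{sinfer} treats inference, with proofs in Appendix~\ref{sproofs}, and Section~\ref{sconclude} concludes.

\section{Setup}\label{ssetup}

The setting is that of \cite{leung}. The set $\N_n$ consists of $n$ units, each with a non-random potential outcome function $Y_i\colon\{0,1\}^n\to\R$. The treatment vector $\bm D=(D_i)_{i\in\N_n}$ is random, and we observe $Y_i=Y_i(\bm D)$. We write $a_n\lesssim b_n$, or $b_n\gtrsim a_n$, if $a_n=O(b_n)$.

\begin{assump}[Bounded Outcomes]\label{abound}
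There is a constant $M$ with $\abs{Y_i(\bm d)}\le M$ for all $n$, $i$, and $\bm d$.
\end{assump}

\subsection{Spatial Interference}

Units are identified with points of $\R^2$, and $\rho$ is the sup metric. The \emph{radius} of a square is half its side. All units lie in the square of radius $R_n$ about the origin, where $R_n/\sqrt n$ has a finite positive limit. Put $\N(i,s)=\{j\in\N_n\colon\rho(i,j)\le s\}$.

\begin{assump}[Increasing Domain]\label{adomain}
There is a constant $\rho_0>0$ such that, for every $n$, distinct units are at distance at least $\rho_0$.
\end{assump}

\begin{assump}[Interference]\label{ainter}
There is a non-increasing $\psi\colon[0,\infty)\to[0,\infty)$, with $\psi(0)>0$ and $\sum_{s=1}^\infty s\,\psi(s)<\infty$, such that for all $n$, $i\in\N_n$, and $s\ge0$,
\[
  \abs{Y_i(\bm d)-Y_i(\bm d')}\le\psi(s)\quad\text{whenever $\bm d$ and $\bm d'$ agree on $\N(i,s)$.}
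\]
\end{assump}

\subsection{Design and Estimator}

Let $m_n\le n$ be one of $4,16,64,\dots$. Cut the region into $m_n$ equal squares of radius $r_n=R_n/\sqrt{m_n}$. As in \cite{leung}, we take $r_n>1$ and suppose that no unit lies on a boundary between squares. We index the squares by their positions in the grid $G=\{1,\dots,\sqrt{m_n}\}^2$ and write $\abs{z}$ for the sup norm of $z\in\Z^2$. The \emph{cluster} $C_a$ is the set of units in square $a\in G$.

\begin{assump}[Design]\label{adesign}
For a fixed $p\in(0,1)$, the variables $\bm W=(W_a)_{a\in G}$ are independent Bernoulli$(p)$, and $D_i=W_a$ for all $i\in C_a$.
\end{assump}

Let $\kappa_n=r_n/2$. For $t\in\{0,1\}$, let $T_{ti}$ indicate that $D_j=t$ for every $j\in\N(i,\kappa_n)$, and let $p_{ti}=\E[T_{ti}]$. The estimator is
\[
  \hat\theta=\frac1n\sum_{i\in\N_n}Z_i,\qquad Z_i=\Big(\frac{T_{1i}}{p_{1i}}-\frac{T_{0i}}{p_{0i}}\Big)Y_i .
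\]

As noted in \cite{leung}, there are constants $H$ and $K$ such that
\begin{equation}\label{basic}
  1/p_{ti}\le H\qquad\text{and}\qquad\abs{C_a}\le Kn/m_n .
\end{equation}
Indeed, $\N(i,\kappa_n)$ meets at most four clusters, so $H=\min\{p,1-p\}^{-4}$ works. Open squares of side $\rho_0$ centered at the units are disjoint, so comparing areas gives $\abs{C_a}\le(1+2r_n/\rho_0)^2\le(1+2/\rho_0)^2R_n^2/m_n$. Since $T_{1i}T_{0i}=0$, the weight on $Y_i$ in $Z_i$ is at most $H$ in absolute value.

\section{Rate-Optimal Designs}\label{srate}

\subsection{Rate of Convergence}

Each random variable above is a function $f$ of $\bm W$. Write $\norm f=\max_{\bm w}\abs{f(\bm w)}$, and let $\Delta_kf=f|_{w_k=1}-f|_{w_k=0}$ be the effect of switching cluster $k$. Then
\begin{equation}\label{ES}
  \var(f)\le\frac14\sum_{k\in G}\norm{\Delta_kf}^2 .
\end{equation}
To see this, order $G$ in any way. The martingale increments
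\[
  \E[f\mid W_l,\,l\le k]-\E[f\mid W_l,\,l<k]=(W_k-p)\,\E[\Delta_kf\mid W_l,\,l<k]
\]
are orthogonal, sum to $f-\E[f]$, and have second moments at most $p(1-p)\norm{\Delta_kf}^2$.

\begin{theorem}\label{trate}
Under Assumptions \ref{abound}--\ref{adesign}, $\abs{\E[\hat\theta]-\theta_n}\le2\psi(r_n/2)$ and $\var(\hat\theta)\lesssim m_n^{-1}$.
\end{theorem}

\begin{proof}
We have $\E[Z_i]=\E[Y_i\mid T_{1i}=1]-\E[Y_i\mid T_{0i}=1]$. By Assumption~\ref{ainter}, these two terms are within $\psi(\kappa_n)$ of $Y_i(\bm 1_n)$ and $Y_i(\bm 0_n)$, respectively. This bounds the bias.

For the variance, write
\[
  \hat\theta=\frac1{m_n}\sum_{a\in G}X_a,\qquad X_a=\frac{m_n}{n}\sum_{i\in C_a}Z_i .
\]
Set $\phi(0)=\phi(1)=2KHM$ and $\phi(s)=KH\psi(s)$ for $s\ge2$. We claim that, for every integer $s\ge0$,
\begin{equation}\label{local}
  \abs{X_a(\bm w)-X_a(\bm w')}\le\phi(s)\quad\text{if $w_k=w'_k$ for all $k$ with $\abs{k-a}<s$.}
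\end{equation}
For $s\le1$ this holds because $\norm{X_a}\le KHM$ by \eqref{basic}. For $s\ge2$, any unit treated differently under $\bm w$ and $\bm w'$ is separated from $C_a$ by $s-1$ full rows or columns of squares. Its distance from each $i\in C_a$ is thus at least $2r_n(s-1)\ge r_ns>\max\{\kappa_n,s\}$. So the weight on $Y_i$ is unchanged and $Y_i$ moves by at most $\psi(s)$. With \eqref{basic}, this gives \eqref{local}.

Taking $s=\abs{k-a}$ in \eqref{local} gives $\norm{\Delta_kX_a}\le\phi(\abs{k-a})$. Hence $\norm{\Delta_k\hat\theta}\le\Phi/m_n$, where
\[
  \Phi=\sum_{z\in\Z^2}\phi(\abs z)=\phi(0)+8\sum_{s=1}^\infty s\,\phi(s)<\infty
\]
does not depend on $n$. By \eqref{ES}, $\var(\hat\theta)\le\Phi^2/(4m_n)$.
\end{proof}

\begin{remark}[Tail bound]
McDiarmid's inequality \cite{mcd} states that $\prob(\abs{f-\E[f]}\ge x)\le2\exp(-2x^2/\sum_k\norm{\Delta_kf}^2)$ for $x>0$. The proof therefore also gives, for every $n$,
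\[
  \prob\big(\abs{\hat\theta-\theta_n}\ge2\psi(r_n/2)+x\big)\le2\exp(-2m_nx^2/\Phi^2).
\]
\end{remark}

\begin{remark}[Comparison with truncation]\label{rshortcut}
One might discard long-range interference by replacing $Z_i$ with
\begin{equation}\label{Zprime}
  Z_i'=\frac{T_{1i}}{p_{1i}}Y_i(\bm 1_n)-\frac{T_{0i}}{p_{0i}}Y_i(\bm 0_n),\qquad\text{for which}\quad\norm{Z_i-Z_i'}\le H\psi(\kappa_n).
\end{equation}
On its own this yields only $\var(\hat\theta)\lesssim m_n^{-1}+\psi(\kappa_n)^2$. That is enough for the mean-squared error but is weaker than Theorem~\ref{trate}. For instance, if $\psi(s)=\min\{1,s^{-3}\}$ and $m_n$ has order $n^{0.9}$, it gives $n^{-0.3}$ in place of $n^{-0.9}$. Likewise, the bound in \eqref{Zprime} alone transfers a central limit theorem only when $\psi(\kappa_n)=o(m_n^{-1/2})$.
\end{remark}

Both rates in Theorem~\ref{trate} are attained by outcomes that each depend on just two treatments.

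\begin{theorem}\label{tlower}
Let $\psi(s)=\min\{s^{-\gamma},0.5\}$ with $\gamma>2$. For the design in Assumption~\ref{adesign}, the units and potential outcomes can be chosen so that Assumptions \ref{abound}--\ref{ainter} hold, $\abs{\E[\hat\theta]-\theta_n}\gtrsim\psi(1.5r_n)$, and $\var(\hat\theta)\gtrsim m_n^{-1}$.
\end{theorem}

\begin{proof}
See Appendix~\ref{sproofs}.
\end{proof}

\subsection{Design Examples}

By Theorem~\ref{trate}, the mean-squared error is $O(\psi(r_n/2)^2+m_n^{-1})$, and $r_n^2$ has order $n/m_n$. The designs of \cite{leung} follow. If $\psi(s)\lesssim s^{-\gamma}$ with $\gamma>2$, taking $m_n$ of order $n^{\gamma/(\gamma+1)}$ balances the two terms. If $\psi$ is unknown, monotonicity and summability still force $\psi(s)=o(s^{-2})$. Taking $m_n$ of order $n^{2/3}$ then gives the rate $n^{-1/3}$ with a bias that is $o(m_n^{-1/2})$.

\section{Inference}\label{sinfer}

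Let $\sigma_n^2=m_n\var(\hat\theta)$, which is bounded by Theorem~\ref{trate}.

\begin{assump}[Non-degeneracy]\label{anondeg}
$\liminf_{n\to\infty}\sigma_n^2>0$.
\end{assump}

\begin{theorem}\label{tclt}
If $m_n\to\infty$ and Assumptions \ref{abound}--\ref{anondeg} hold, then
\[
  \sigma_n^{-1}\sqrt{m_n}\,(\hat\theta-\E[\hat\theta])\stackrel{d}{\longrightarrow}\N(0,1).
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{sproofs}.
\end{proof}

Theorem~3 of \cite{leung} also assumes $m_n=o(n)$. Our argument covers bounded and growing clusters at once.

\subsection{Proof Sketch}

Group the clusters into square blocks of slowly growing side. Recompute each $X_a$ as though every cluster outside its block were untreated. The block totals are then exactly independent, so Lindeberg's theorem applies to their sum. By \eqref{local}, the recomputation barely changes $X_a$ unless $a$ is near the edge of its block, and few clusters are. Inequality \eqref{ES} turns this into an error of variance $o(1/m_n)$.

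\subsection{Variance Estimator}

Let $A_{ij}=1$ if some cluster meets both $\N(i,\kappa_n)$ and $\N(j,\kappa_n)$, and let $A_{ij}=0$ otherwise. For $x\in\R^{\N_n}$, put
\[
  q(x)=\frac{m_n}{n^2}\sum_{i,j\in\N_n}A_{ij}x_ix_j .
\]
The variance estimator of \cite{leung} and its bias term are
\[
  \hat\sigma^2=q\big((Z_i-\hat\theta)_i\big)\qquad\text{and}\qquad\mathcal R_n=q\big((\E[Z_i]-\E[\hat\theta])_i\big).
\]

\begin{theorem}\label{tvar}
If $m_n\to\infty$, $m_n=o(n)$, and Assumptions \ref{abound}--\ref{anondeg} hold, then $(\hat\sigma^2-\mathcal R_n)/\sigma_n^2\stackrel{p}{\longrightarrow}1$.
\end{theorem}

\begin{proof}
See Appendix~\ref{sproofs}.
\end{proof}

The term $\mathcal R_n$ reflects heterogeneity of treatment effects. Appendix~A of \cite{leung} studies it in a superpopulation model, which we do not revisit.

\section{Conclusion}\label{sconclude}

The variance bound and the normal limit both come from the deterministic estimate \eqref{local}. This also explains the condition $\sum_s s\,\psi(s)<\infty$: it makes the total influence of one cluster on all rescaled cluster totals bounded. The proof uses no information about where units sit within a cluster or how many lie near its boundary. It needs only a bound on the size of each cluster and a count of the clusters at each distance.

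\appendix
\numberwithin{equation}{section}

\section{Proofs}\label{sproofs}

We write $m=m_n$ and take $X_a$, $\phi$, and $\Phi$ from the proof of Theorem~\ref{trate}.

\begin{lemma}\label{lapprox}
Let Assumptions \ref{abound}--\ref{adesign} hold. For each $n$, let $(X_a')_{a\in G}$ be functions of $\bm W$ with $\norm{\Delta_kX_a'}\le\phi(\abs{k-a})$ for all $a,k$, and put $\hat\theta'=m^{-1}\sum_aX_a'$. If $\epsilon_n=m^{-1}\sum_a\norm{X_a-X_a'}\to0$, then
\[
  m\var(\hat\theta-\hat\theta')\to0\qquad\text{and}\qquad m\var(\hat\theta')=\sigma_n^2+o(1).
\]
\end{lemma}

\begin{proof}
The number $c_{ak}=\norm{\Delta_k(X_a-X_a')}$ is at most $2\phi(\abs{k-a})$ and at most $2\norm{X_a-X_a'}$. Hence $\sum_ac_{ak}\le2\Phi$ for each $k$. Also, for each $z\in\Z^2$, the sum of $c_{ak}$ over pairs with $k-a=z$ is at most $2m\min\{\phi(\abs z),\epsilon_n\}$. By \eqref{ES},
\[
  m\var(\hat\theta-\hat\theta')\le\frac1{4m}\sum_k\Big(\sum_ac_{ak}\Big)^2\le\frac{\Phi}{2m}\sum_{a,k}c_{ak}\le\Phi\sum_{z\in\Z^2}\min\{\phi(\abs z),\epsilon_n\},
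\]
which tends to zero by dominated convergence. The second claim follows from the triangle inequality for standard deviations, since $\sigma_n$ is bounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tclt}]
Let $L$ be the largest power of two not exceeding $m^{1/8}$. Then $L\to\infty$, and $G$ splits into $L\times L$ blocks. For $a$ in block $B$, define $X_a'(\bm w)=X_a(\bm w^B)$, where $\bm w^B$ equals $\bm w$ on $B$ and is zero elsewhere.

\emph{Step 1.} We check the conditions of Lemma~\ref{lapprox}. Fixing coordinates cannot increase $\norm{\Delta_kX_a}$, so $\norm{\Delta_kX_a'}\le\phi(\abs{k-a})$. Fix $s\ge1$. By \eqref{local}, $\norm{X_a-X_a'}\le\phi(s)$ unless $a$ lies in the first or last $s$ rows or columns of its block. The exceptions make up a fraction at most $4s/L$ of $G$, and they satisfy $\norm{X_a-X_a'}\le\phi(0)$. Thus
\[
  \epsilon_n\le\phi(s)+4s\,\phi(0)/L .
\]
Letting $n\to\infty$ and then $s\to\infty$ shows that $\epsilon_n\to0$.

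\emph{Step 2.} We have $\sqrt m\,\hat\theta'=\sum_BV_B$, where $V_B=m^{-1/2}\sum_{a\in B}X_a'$. The $V_B$ depend on disjoint sets of coordinates of $\bm W$, so they are independent. They satisfy $\abs{V_B}\le KHM\,L^2m^{-1/2}\le KHM\,m^{-1/4}\to0$. By Lemma~\ref{lapprox} their sum has variance $\sigma_n^2+o(1)$, which is eventually bounded away from zero. Lindeberg's condition therefore holds, and $\sigma_n^{-1}\sqrt m\,(\hat\theta'-\E[\hat\theta'])\stackrel{d}{\longrightarrow}\N(0,1)$. Since $m\var(\hat\theta-\hat\theta')\to0$, the same holds for $\hat\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tvar}]
For $i\in C_a$, the set $\N(i,\kappa_n)$ meets only clusters $k$ with $\abs{k-a}\le1$. So the symmetric matrix $\bm A=(A_{ij})$ has row sums at most $25Kn/m$, and
\begin{equation}\label{qlip}
  \abs{q(x)-q(y)}=\frac m{n^2}\abs{(x-y)^\top\bm A(x+y)}\le25K\max_j\abs{x_j+y_j}\cdot\frac1n\sum_i\abs{x_i-y_i}.
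\end{equation}
Every vector to which we apply this has uniformly bounded entries.

Take $Z_i'$ from \eqref{Zprime} and put $\xi_i=Z_i'-\E[\hat\theta]$. Since $m=o(n)$, we have $\kappa_n\to\infty$, so $\max_i\norm{Z_i-Z_i'}\to0$. By Theorem~\ref{trate}, $\hat\theta-\E[\hat\theta]=o_p(1)$. Hence \eqref{qlip} gives
\[
  \hat\sigma^2=q(\xi)+o_p(1)\qquad\text{and}\qquad\mathcal R_n=q(\E[\xi])+o(1).
\]
Switching one cluster changes at most $9Kn/m$ entries of $\xi$, so $\max_k\norm{\Delta_kq(\xi)}\lesssim1/m$ by \eqref{qlip}. By \eqref{ES}, $q(\xi)=\E[q(\xi)]+o_p(1)$. If $A_{ij}=0$, then $Z_i'$ and $Z_j'$ depend on disjoint sets of clusters and are independent. Therefore
\[
  \E[q(\xi)]-q(\E[\xi])=\frac m{n^2}\sum_{i,j}A_{ij}\cov(Z_i',Z_j')=m\var\Big(\frac1n\sum_iZ_i'\Big).
\]
Finally, $X_a'=(m/n)\sum_{i\in C_a}Z_i'$ is bounded by $KHM$, depends only on the $W_k$ with $\abs{k-a}\le1$, and is within $KH\psi(\kappa_n)$ of $X_a$. Lemma~\ref{lapprox} applies and shows that the last display equals $\sigma_n^2+o(1)$. Thus $\hat\sigma^2-\mathcal R_n=\sigma_n^2+o_p(1)$, and Assumption~\ref{anondeg} finishes the proof.
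\end{proof}

\begin{proof}[Proof of Theorem~\ref{tlower}]
Let $b=\lceil\sqrt{n/m}\,\rceil$. Inside each square, divide the concentric square of radius $r_n/2$ into $b^2$ equal square cells. Place the $n$ units at distinct cell centers so that no cluster is empty, which is possible because $m\le n\le mb^2$. Distinct units are at least $r_n/b\ge R_n/(2\sqrt n)$ apart, so Assumption~\ref{adomain} holds. Units in different clusters are more than $\kappa_n$ apart, so $T_{1i}=W_a$ for $i\in C_a$.

For each $a$, choose an adjacent square $a'$ and a unit $j(a)\in C_{a'}$. Put $\eta=\psi(3r_n)$ and
\[
  Y_i(\bm d)=d_i\,(1+\eta\,d_{j(a)})\qquad\text{for }i\in C_a .
\]
These outcomes are bounded. Since $\rho(i,j(a))\le3r_n$, treatments outside $\N(i,s)$ do not affect $Y_i$ if $s\ge3r_n$, and they move it by at most $\eta\le\psi(s)$ otherwise. So Assumption~\ref{ainter} holds.

Now $\theta_n=1+\eta$ and $\hat\theta=(np)^{-1}\sum_a\abs{C_a}\,(W_a+\eta W_aW_{a'})$. The absolute bias is $(1-p)\eta\ge(1-p)2^{-\gamma}\psi(1.5r_n)$. For $S,S'\subseteq G$, the products $\prod_{k\in S}W_k$ and $\prod_{k\in S'}W_k$ have covariance $p^{\abs{S\cup S'}}-p^{\abs S+\abs{S'}}\ge0$. Keeping only the variances of the linear terms and using the Cauchy-Schwarz inequality,
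\[
  \var(\hat\theta)\ge\frac{1-p}{p\,n^2}\sum_a\abs{C_a}^2\ge\frac{1-p}{p\,m}. \qedhere
\]
\end{proof}

\end{document}
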